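# How Short Can Epochs Be? Exact Regret Exponents for Bandits in Correlated Markovian Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit model of Fiez, Sekar and Ratliff, a hidden state follows a Markov chain selected by the arm, and an arm is valued by its stationary reward. Their algorithms wait for the chain to mix, using epochs of linearly growing length. We determine the price of shorter epochs. Suppose that the state may be disturbed between epochs and that each of $n$ epochs has at most $L\sim\ell\log n$ iterations. For every $\ell$, we find the exact exponent of $n$ in the minimax regret from suboptimal plays. Over all chains with contraction factor $\lambda$, it is $\max\{1/2,\,1-\ell\log(1/\lambda)\}$, so waiting is optimal. Over reversible chains, waiting is suboptimal, and the exponent has three regimes described by elliptic integrals. As $\lambda\to1$ with $\ell=x/(1-\lambda)$ and $x\le1/\pi$, this exponent converges to
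$$1-\frac2\pi\int_0^{\sqrt{\pi x}}\sqrt{1-r^2}\,dr .$$
Thus reversibility lowers the critical length for square-root regret from $x=1/2$ to exactly $x=1/\pi$. The lower bounds hold even if every instantaneous reward is observed. The matching algorithm needs one smoothed reward per epoch.

## 1. Introduction

A platform that tries an action on a user usually cares about its effect after the user has adapted to it. Fiez, Sekar and Ratliff (2018) model this as a bandit problem with a hidden Markov state. Their EpochUCB algorithm holds an arm for an entire epoch and observes one smoothed reward. After $n$ epochs, its regret from suboptimal plays is $O(\sqrt{n\log n})$, and its epochs have length of order $n$. In their Appendix D, they argue that arms cannot be ranked unless the observed rewards approach their stationary values.

Long uninterrupted exposure is expensive, so it matters how much of it is needed. Three features of the problem bear on the answer.

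*Unfinished Mixing:* After $L$ iterations the reward can still have bias of order $\lambda^L$. Repeating the epoch does not remove this bias.

*Informative Transients:* The way in which rewards approach their limit carries information about that limit. A learner may be able to extrapolate.

*Amplified Noise:* Extrapolation uses weights of both signs, which can be exponentially large in $L$. The usable amount of extrapolation therefore depends on the number of epochs.

### 1.1 Contributions and Organization

We answer the following question: *with $n$ epochs of at most $L$ iterations each, how small can the regret from suboptimal plays be?*

We first show that one extremal problem for polynomials determines this regret, up to factors polynomial in $L$, $\log n$ and the inverse of the smallest stationary probability. The main step is a lower bound. It converts a dual solution of the polynomial problem into two environments with $O(L)$ states whose entire reward trajectories are nearly indistinguishable. The result covers a family of classes running from reversible chains to all chains admitted by Fiez et al.

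We then solve the extremal problem, at exponential scale, at both ends of this family. For the full class, the argument of Fiez et al. is correct and their bias rate $\lambda^L$ cannot be improved by any policy. For every smaller class in the family it can be improved. For reversible chains, regret $n^{1/2+o(1)}$ is attainable with $L\sim\ell\log n$ if and only if
$$\ell\ \ge\ \frac1{2\sigma K(\sigma)},\qquad \sigma=\frac{1-\lambda^2}{1+\lambda^2},\qquad K(\sigma)=\int_0^1\frac{dy}{\sqrt{(1-y^2)(1-\sigma^2y^2)}} .$$
We also give the exact exponent for every smaller $\ell$.

Section 2 states the problem. Section 3 presents the results with proof sketches, Section 4 evaluates the exponents, and Section 5 lists open questions. Appendix A collects notation, and Appendix B contains the complete proofs.

### 1.2 Background and Related Work

The closest work is Fiez et al. (2018), which builds on Mazumdar et al. (2017). Hira et al. (2026) study Markovian bandits with unobserved states. They show that rarely switching algorithms need prior information to attain logarithmic regret, and they exhibit an arm that must be played many times in a row before it can be evaluated. For switchback experiments under geometric mixing, Hu and Wager (2022) obtain a nearly parametric rate by discarding a burn-in of $\frac12t_{\rm mix}\log T$ steps. That length is the analogue of our threshold for the full class. To our knowledge, the minimax exponent as a function of epoch length has not been determined before.

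Our tools have several sources. Polynomial acceleration of linear iterations is classical (Golub and Varga, 1961), as is its analysis by potential theory and conformal mapping (Driscoll et al., 1998). Fox and Parker (2017) apply it to Gibbs samplers. Demanet and Townsend (2019) study noise amplification in analytic extrapolation, and Wu and Yang (2019) balance Chebyshev bias against variance in support estimation.

The duality between linear estimators and two-point lower bounds appears in Donoho (1994), Polyanskiy et al. (2017), and Polyanskiy and Wu (2019). We use that idea. The additional work here is to realize the dual solution by admissible hidden Markov chains, to control their joint reward laws, and to solve the resulting extremal problem.

## 2. Preliminaries

### 2.1 Problem Statement

There are $m\ge2$ arms and an unknown finite state space $\Theta$. Arm $j$ has a transition matrix $P_j$ and, for each state, a reward distribution on $[0,1]$. Fix $\gamma\in(0,1]$ and an integer $L\ge2$.

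In each epoch, a possibly randomized policy chooses an arm $j$ and a length $\tau\in\{1,\dots,L\}$. At iterations $t=0,\dots,\tau-1$, a reward $r_t$ is drawn at the current state, and the state then moves by $P_j$. The policy observes only
$$\bar r=\frac1{\Gamma_\tau}\sum_{t<\tau}\gamma^{\tau-1-t}r_t,\qquad \Gamma_\tau=\sum_{t<\tau}\gamma^t .$$
This includes discount-averaged feedback ($\gamma<1$) and time-averaged feedback ($\gamma=1$).

Between epochs the state moves by an unknown stochastic matrix $P_0$. For example, a new user may arrive. Fiez et al. have $P_0=I$, but their bias estimate is uniform over the starting state and so allows any $P_0$. A limit on epoch length is meaningful only if epochs cannot simply be joined together. Corollary 2 treats $P_0=I$ with a limit on consecutive plays.

**Assumption 1.** For each arm $j$, $P_j$ is irreducible and aperiodic, and $P_j\tilde P_j$ is irreducible, where $\tilde P_j$ is the time reversal of $P_j$.

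These are the assumptions of Fiez et al. Let $\pi_j$ be the stationary distribution, and let $L^2_0(\pi_j)$ be the space of complex functions with mean zero. Their constant $\lambda_j=\lambda_2(P_j\tilde P_j)^{1/2}$ is the norm of $P_j$ on this space. Their constant $C_j$ is of order $(\min_\theta\pi_j(\theta))^{-1/2}$.

Fix $0<\lambda<1$ and $0\le\kappa\le\lambda$. Let $E\subset\mathbb C$ be the filled ellipse centered at zero with real semi-axis $\lambda$ and imaginary semi-axis $\kappa$.

**Definition 1 (Environment Class).** The class $\mathcal M(\lambda,\kappa,C)$ consists of the environments satisfying Assumption 1 in which every arm has $\lambda_j\le\lambda$, $\min_\theta\pi_j(\theta)\ge C^{-2}$, and
$$\langle P_jf,f\rangle_{\pi_j}\in E\quad\text{for every unit vector }f\in L^2_0(\pi_j). \tag{1}$$

The values in (1) form the numerical range of $P_j$ on $L_0^2(\pi_j)$. For $\kappa=\lambda$, condition (1) is automatic. For $\kappa=0$, it says that $P_j$ is reversible. Intermediate values limit the departure from reversibility.

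Let $\mu_j$ be the stationary mean reward of arm $j$, let $\Delta_j=\max_i\mu_i-\mu_j$, and let $T_j(n)$ count the plays of $j$ in $n$ epochs.

**Definition 2 (Regret from Suboptimal Plays).** For a policy $\alpha$, define
$$G^\alpha(n)=\sum_j\Delta_j\,\mathbb E[T_j(n)],\qquad G^*(n,L)=\inf_\alpha\ \sup_{\mathcal M(\lambda,\kappa,C)}G^\alpha(n).$$
Policies may know $n$ and the parameters of the class.

#### 2.1.1 Discussion of Regret Notion

Fiez et al. decompose their regret into $G^\alpha(n)$ and a Markovian penalty, which measures the difference between transient and stationary rewards. Throughout this paper, regret means the first term. It is the cost of not knowing which arm is best in the long run. With interrupted epochs, the second term can be large even in a known environment, and we do not claim to reduce it.

### 2.2 Technical Challenges and Insufficiency of Averaging

**Example 1 (Signed Weights).** Suppose that $\mathbb E r_t=\mu+yx^t$ for unknown $y$ and $x\in[-\lambda,\lambda]$, as for a two-state chain. Take $L=3$. Every convex combination of $r_0,r_1,r_2$ has bias at least $\lambda^2|y|$ when $x=\lambda$. The statistic $(2r_2-\lambda^2r_0)/(2-\lambda^2)$ has bias at most $\lambda^2|y|/(2-\lambda^2)$ for every $x$. In exchange, its weights have absolute sum greater than one.

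These weights come from a Chebyshev polynomial. At degree of order $\log n$, Chebyshev weights amplify noise by a power of $n$, so they cannot give square-root regret. The weights must be optimized for bias and noise together.

The lower bound presents a separate difficulty. A policy can exploit correlations between rewards, so two environments with similar mean rewards may still be easy to distinguish.

## 3. Regret Analysis

### 3.1 Reduction to a Polynomial Problem

For $p(z)=\sum_{t<L}p_tz^t$, write $\|p\|_E=\max_E|p|$ and $\|p\|_1=\sum_t|p_t|$. For $\eta\in(0,1]$, define
$$D(L,\eta)=\min\big\{\|p\|_E+\eta\|p\|_1:\ p\text{ real},\ \deg p<L,\ p(1)=1\big\}. \tag{2}$$
Always $\eta\le D(L,\eta)\le\lambda^{L-1}+\eta$. The upper bound comes from $p=z^{L-1}$, which corresponds to waiting for the last reward. The next lemma implements any feasible $p$ with one smoothed observation.

**Lemma 1 (Extrapolation from Smoothed Feedback).** Let $p$ be feasible in (2), and set $p_L=0$. Play arm $j$ for an independent uniform length $\tau\in\{1,\dots,L\}$, and put
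$$X=L\,(p_{\tau-1}-\gamma p_\tau)\,\Gamma_\tau\,\bar r . \tag{3}$$
Then $|X|\le L^2\|p\|_1$. In every environment of $\mathcal M(\lambda,\kappa,C)$, the mean of $X$ given the past and the starting state is within $2C\|p\|_E$ of $\mu_j$.

### 3.2 FilterUCB Algorithm Analysis

We apply the UCB rule of Auer et al. (2002) to these observations.

> **Algorithm 1: FilterUCB$(\eta)$**
> 1. Find a minimizer $p$ of the convex program (2). Set $B=L^2\|p\|_1$ and $w_i=B\sqrt{6\log(n)/i}$.
> 2. In every epoch, draw the length uniformly from $\{1,\dots,L\}$ and record (3).
> 3. Play each arm once. Thereafter, play an arm maximizing the average of its records plus $w_i$, where $i$ is its number of records.

**Theorem 1 (Regret of FilterUCB).** Let $n\ge m$. On $\mathcal M(\lambda,\kappa,C)$, FilterUCB$(n^{-1/2})$ satisfies
$$G(n)\le\big(4C+10L^2\sqrt{m\log n}\big)\,n\,D(L,n^{-1/2})+m+2 .$$
For any $\eta\in(0,1]$, FilterUCB$(\eta)$ satisfies $\mathbb E[T_j(n)]\le2L^4\eta^{-2}\log n+3$ for every arm with $\Delta_j\ge8C\,D(L,\eta)$.

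Lemma 1 and Theorem 1 are proved in Appendix B.1.

### 3.3 Lower Bound Analysis

**Theorem 2 (Lower Bound for All Policies).** There is a constant $H=H(\lambda,\kappa)$ with the following property. For all $L\ge2$, $\eta\in(0,1]$ and $C\ge HL^3$, there are environments $M^\pm\in\mathcal M(\lambda,\kappa,C)$ with at most $3L+1$ states and a number
$$\Delta\ge\frac{D(L,\eta)}{HL^9}$$
such that $\mu_1-\mu_j=\pm\Delta$ in $M^\pm$ for every $j\ne1$, and every policy satisfies
$$G^\alpha_+(n)+G^\alpha_-(n)\ \ge\ \frac{n\Delta}4\exp\big(-\eta^2\,\mathbb E_-[T_1(n)]\big). \tag{4}$$
This holds even for policies that observe every instantaneous reward.

The complete proof is in Appendix B.2.

*Proof (sketch).* Under arm 1, the state makes occasional excursions from a hub. The two environments differ in where these excursions begin. We choose the difference using the dual of (2). It changes the stationary time spent away from the hub while barely changing the first $L$ return probabilities. Visits to the hub form a renewal process, so this controls the whole trajectory. Reward noise then converts a total variation bound of order $\eta$ into a divergence bound of order $\eta^2$. ∎

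Taking $\eta=n^{-1/2}$ gives
$$G^*(n,L)\ \ge\ \frac{n\,D(L,n^{-1/2})}{8eHL^9}. \tag{5}$$
Inequality (4) also matches the gap-dependent part of Theorem 1, up to factors polynomial in $L$ and $C$. For fixed $L$ and $\eta$, a policy with regret at most $n^{1/2+o(1)}$ on both environments must have $\mathbb E_-[T_1(n)]\ge(\frac12-o(1))\eta^{-2}\log n$.

### 3.4 Exact Regret Exponents

For $a>0$, call a subharmonic function $u$ on $\mathbb C$ *admissible* if
$$u\le0\text{ on }E,\qquad u\le a\text{ on }|z|=1,\qquad u(z)\le\log^+|z|+O(1).$$
Let $b(a)$ be the supremum of $u(1)$ over admissible functions.

**Theorem 3 (Minimax Exponent).** Fix $m,\gamma,\lambda,\kappa$. Let $n\to\infty$ with $L/\log n\to\ell\in(0,\infty)$ and $HL^3\le C\le n^{o(1)}$. Then
$$G^*(n,L)=n^{\,1-\ell\,b(1/(2\ell))+o(1)} .$$

To evaluate $b$, recall $\sigma=(1-\lambda^2)/(1+\lambda^2)$, and put
$$a_-=\sigma K(\sigma),\qquad a_+=\operatorname{arsinh}(1/\lambda).$$
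For $\xi\in(0,1)$, define
$$\nu=\frac{\sigma}{\sqrt{1-\xi^2+\xi^2\sigma^2}},\qquad c_\xi=\sqrt{\frac{(1-\xi^2)(1+\nu)}2},$$
$$F(v)=\frac{c_\xi}{(1+v)\sqrt{(1-\xi^2v^2)(v-\nu)(v-1)}},$$
and
$$a_\xi=\int_1^{1/\xi}|F(v)|\,dv,\qquad b_\xi=\int_0^\nu|F(v)|\,dv. \tag{6}$$

**Theorem 4 (Evaluation of the Exponent).**

1. *All chains, $\kappa=\lambda$.* We have $b(a)=\min\{a,\log(1/\lambda)\}$.
2. *Reversible chains, $\kappa=0$.* We have $\log(1/\lambda)<a_-<a_+$. Every $a\in(a_-,a_+)$ equals $a_\xi$ for some $\xi\in(0,1)$, and
$$b(a)=\begin{cases}a,&a\le a_-,\\ b_\xi,&a=a_\xi\in(a_-,a_+),\\ \operatorname{arcosh}(1/\lambda),&a\ge a_+.\end{cases}$$
Moreover, $b(a)<a$ for all $a>a_-$.
3. *Intermediate classes, $0<\kappa<\lambda$.* We have $b(a)>\log(1/\lambda)$ whenever $a>\log(1/\lambda)$. As $\kappa\to0$, $b(a)$ tends to its reversible value.

The complete proofs are in Appendices B.3 and B.4.

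*Proof (sketch).* A theorem of Siciak identifies $b(a)$ with the exponential decay rate of $D(L,e^{-aL})$. Theorems 1 and 2 then give Theorem 3. For reversible chains, the noise constraint on the unit circle is inactive when $a>a_+$. As $a$ decreases, it becomes active on two arcs around $\pm i$. These arcs reach $z=1$ at $a=a_-$. A conformal map sends the arcs and the segment $E$ to the real line, where the extremal function is the real part of a primitive of $F$. ∎

For slowly mixing chains, the integrals become elementary.

**Corollary 1 (Semicircle Law).** Let $\kappa=0$ and $\ell=x/(1-\lambda)$ with $x>0$ fixed. As $\lambda\to1$, the exponent in Theorem 3 converges to
$$1-\frac2\pi\int_0^{\min\{1,\sqrt{\pi x}\}}\sqrt{1-r^2}\,dr .$$
For $\kappa=\lambda$, it converges to $\max\{1/2,1-x\}$.

The same function $b$ governs the uninterrupted dynamics of Fiez et al.

**Corollary 2 (Limited Consecutive Plays).** Restrict to $P_0=I$, and forbid the same arm in consecutive epochs. After $n$ epochs, the policy recommends an arm $\hat\jmath$. Under the conditions of Theorem 3, the minimax value of $\mathbb E[\Delta_{\hat\jmath}]$ is $n^{-\ell b(1/(2\ell))+o(1)}$.

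#### 3.4.1 Discussion of Regret Bounds

The reversible problem has three regimes. For $\ell\ge1/(2a_-)$, the regret has the square-root exponent of an ordinary bandit. At the lower end of this range, the bias of the last reward can still exceed $n^{-1/2}$ by a power of $n$. For $\ell\le1/(2a_+)$, the regret is determined by bias alone. Between these values, both the length and the number of epochs limit learning.

The statistics $(C_j,\lambda_j)$ therefore do not by themselves determine how long epochs must be. Part 3 of Theorem 4 shows that the advantage of reversibility survives small departures from it.

## 4. Numerical Comparison

The table evaluates the limiting exponents in Corollary 1.

| $x$ | $0.05$ | $0.1$ | $0.2$ | $1/\pi$ | $0.5$ |
|---|---|---|---|---|---|
| All chains | 0.950 | 0.900 | 0.800 | 0.682 | 0.500 |
| Reversible chains | 0.754 | 0.663 | 0.555 | 0.500 | 0.500 |

At $\lambda=0.9$, the critical epoch lengths are approximately $4.75\log n$ for all chains and $3.02\log n$ for reversible chains. These are asymptotic statements. We have not optimized the polynomial factors in $L$, which matter at moderate horizons.

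## 5. Conclusion and Future Work

Epochs of logarithmic length are necessary and sufficient for square-root regret from suboptimal plays. We found the critical constant, and the exponent below it, for both unrestricted and reversible chains.

Three questions remain open. For intermediate ellipses, we have a variational formula but no closed form in general. Our results assume $C=n^{o(1)}$, and polynomially small stationary probabilities may change the exponent. Finally, FilterUCB uses $\lambda$ and $\kappa$, and we do not know the cost of adapting to them.

## Appendix A. Notation Table

| Notation | Meaning |
|---|---|
| $n,\ L,\ \ell$ | Number of epochs, maximum epoch length, limit of $L/\log n$ |
| $\lambda,\ \kappa$ | Real and imaginary semi-axes of $E$ |
| $C^{-2}$ | Lower bound on stationary probabilities |
| $G^\alpha,\ G^*$ | Regret from suboptimal plays and its minimax value |
| $D(L,\eta)$ | Value of the polynomial problem (2) |
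| $b(a)$ | Exponential decay rate of $D(L,e^{-aL})$ |
| $\sigma$ | $(1-\lambda^2)/(1+\lambda^2)$ |
| $\mathbf 1,\ e_v$ | All-ones and coordinate column vectors |

## Appendix B. Proofs

### B.1 Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Generate $L$ rewards and let the epoch use the first $\tau$. Set $Y_s=\sum_{t<s}\gamma^{s-1-t}r_t$. Since $0\le Y_s\le L$, we have $|X|\le L^2\|p\|_1$. Since $r_t=Y_{t+1}-\gamma Y_t$, averaging $X$ over $\tau$ gives
$$\sum_{s=1}^L(p_{s-1}-\gamma p_s)Y_s=\sum_{t<L}p_tr_t .$$

Let $f(\theta)$ be the mean reward of arm $j$ at $\theta$, minus $\mu_j$. Then $f\in L^2_0(\pi_j)$ and $\|f\|_{\pi_j}\le1/2$. From starting state $\theta$, the bias is $(p(P_j)f)(\theta)$, whose absolute value is at most $C\|p(P_j)f\|_{\pi_j}$.

Crouzeix and Palencia (2017) prove that, for a bounded operator $T$ on a complex Hilbert space, $\|p(T)\|$ is at most $1+\sqrt2$ times the supremum of $|p|$ on the numerical range of $T$. By (1), the bias is at most $\frac{1+\sqrt2}2C\|p\|_E\le2C\|p\|_E$. ∎

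**Theorem 1.** Put $\varepsilon=2C\|p\|_E$. Center each record by its conditional mean, and use zero for plays that do not occur. For each arm, this gives martingale differences with conditional ranges of length $2B$. By the Azuma–Hoeffding inequality, the average of the first $i$ exceeds $w_i$ in absolute value with probability at most $2n^{-3}$.

Outside an event of probability $2m/n^2$, every average of the first $i$ records of an arm $j$ is therefore within $\varepsilon+w_i$ of $\mu_j$. The exceptional event contributes at most $2$ to the regret and to each $\mathbb E[T_j(n)]$. Off this event, selecting an arm $j$ with $i\ge1$ records implies
$$\Delta_j\le2\varepsilon+2w_i. \tag{7}$$
Sum (7), using $\sum_{i\le T}i^{-1/2}\le2\sqrt T$ and the Cauchy–Schwarz inequality. This gives
$$G(n)\le2\varepsilon n+4B\sqrt{6mn\log n}+m+2,$$
and the first claim follows.

If $\Delta_j\ge8CD(L,\eta)$, then $\Delta_j\ge4\varepsilon$, so (7) forces $i\le96B^2\log(n)/\Delta_j^2$. Now use $B\le L^2D(L,\eta)/\eta$ and $C\ge1$. ∎

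### B.2 Proof of Theorem 2

Write $D=D(L,\eta)$, and set
$$\vartheta=\frac1{\cosh(1/L)},\qquad \omega_1=\frac{\vartheta(\lambda+\kappa)}2,\qquad \omega_2=\frac{\vartheta(\lambda-\kappa)}2,\qquad H_1=\frac5{(1-\lambda)^2}.$$
Then $1-\vartheta\ge1/(3L^2)$. The boundary of $\vartheta E$ is the image of $|w|=1$ under $w\mapsto\omega_1w+\omega_2/w$. The image of $|w|=e^{1/L}$ is an ellipse with semi-axes at least $\lambda$ and $\kappa$. Applying the maximum principle to $w^{-L}p(\omega_1w+\omega_2/w)$ on $|w|\ge1$ gives
$$\|p\|_E\le e\,\|p\|_{\vartheta E}\qquad(\deg p<L). \tag{8}$$

**Step 1: The excursion states.** We construct a set $V$ with $|V|\le3L$, a nonnegative matrix $A$ on $V$ with row sums below one, a row vector $\rho$ with entries in $[\lambda^2,1]$, and finitely many row vectors $d_i$ such that
$$\sum_i|d_i|\le H_1\rho\ \text{ entrywise},\qquad \|p\|_{\vartheta E}\le L\sum_i|d_i\,p(A)\mathbf 1|\quad(\deg p<L). \tag{9}$$

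*Case 1: $\kappa=0$.* Let $x_i=\vartheta\lambda\cos\frac{(2i-1)\pi}{4L}$ for $1\le i\le L$. For each $i$, introduce states $v_i,v_i',v_i''$ with $\rho$-weights $1,1,\lambda^2$. The nonzero entries of $A$ are
$$A(v_i,v_i)=x_i,\qquad A(v_i',v_i'')=\lambda x_i,\qquad A(v_i'',v_i')=x_i/\lambda .$$
Thus $A$ satisfies detailed balance with $\rho$, and its eigenvalues lie in $\vartheta E$. Checking even and odd $t$ separately shows that
$$(e_{v_i'}+\lambda^2e_{v_i''})^\top A^t\mathbf 1=\tfrac{(1+\lambda)^2}2x_i^t+\tfrac{(1-\lambda)^2}2(-x_i)^t .$$
Define
$$d_i=e_{v_i}^\top,\qquad d_{-i}=\frac{\big(2e_{v_i'}+2\lambda^2e_{v_i''}-(1+\lambda)^2e_{v_i}\big)^\top}{(1-\lambda)^2}.$$
The first part of (9) holds, and $d_{\pm i}\,p(A)\mathbf 1=p(\pm x_i)$. The points $\pm x_i$ are the $2L$ Chebyshev nodes of $\vartheta E$. By discrete cosine orthogonality, their Lagrange basis polynomials are bounded by $2\le L$ on this segment. This proves the second part.

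On each connected component of $A$, every $d_{\pm i}$ is a multiple of $\rho$. Adding a linear combination of these vectors to $\rho$ therefore preserves detailed balance.

*Case 2: $\kappa>0$.* Let $V=\{0,\dots,L-1\}$ and $\rho=\mathbf 1^\top$. Put $A(i,i-1)=\omega_1$ and $A(i,i+1)=\omega_2$ whenever the indices lie in $V$, and put $A(L-1,L-1)=\omega_2$. All other entries are zero. Define
$$d_i=e_i^\top(\vartheta\lambda I-A)/\omega_1\qquad(i\in V).$$
Row and column sums of $A$ are at most $\vartheta\lambda\le2\omega_1$. Hence $\|A\|\le\vartheta\lambda$ and $\sum_i|d_i|\le4\rho$. Since $(\vartheta\lambda I-A)\mathbf 1=\omega_1e_0$, we have $d_i\,p(A)\mathbf 1=e_i^\top p(A)e_0$.

Define polynomials by $Q_{-1}=0$, $Q_0=1$ and $\omega_1Q_{i+1}=zQ_i-\omega_2Q_{i-1}$. Induction gives $Q_i(A)e_0=e_i$ for $i<L$. Consequently,
$$p=\sum_{i<L}\big(d_i\,p(A)\mathbf 1\big)\,Q_i .$$
For $|w|=1$,
$$Q_i(\omega_1w+\omega_2/w)=\sum_{l=0}^iw^{i-l}\Big(\frac{\omega_2}{\omega_1w}\Big)^l,$$
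which has modulus at most $L$. This proves (9).

We also need the numerical range of $A$. The support function of $\vartheta E$ is $W(\phi)=|\omega_1e^{\mathrm i\phi}+\omega_2e^{-\mathrm i\phi}|$. The Hermitian part of $e^{\mathrm i\phi}A$ is tridiagonal, with off-diagonal entries of modulus $W(\phi)/2$. Its only possible nonzero diagonal entry is in the last row and has modulus $\omega_2|\cos\phi|\le W(\phi)/2$. Its absolute row sums, and hence its eigenvalues, are at most $W(\phi)$. So the numerical range of $A$ lies in $\vartheta E$.

**Step 2: Duality.** We have $|p_0|=|p(0)|\le\|p\|_{\vartheta E}$ and $\eta\le1$. By (2), (8) and (9), every real polynomial of degree below $L$ satisfies
$$D\,p(1)\le4L\sum_i|d_i\,p(A)\mathbf 1|+\eta\sum_{t=1}^{L-1}|p_t| .$$
As a function of $(p_t)$, the right side is the support function of the compact convex set
$$\Big\{\Big(\sum_ic_i\,d_iA^t\mathbf 1+z_t\Big)_{t<L}:\ |c_i|\le4L,\ z_0=0,\ |z_t|\le\eta\Big\}\subset\mathbb R^L .$$
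This set therefore contains $(D,\dots,D)$. We obtain $d=\sum_ic_id_i$ with
$$d\mathbf 1=D,\qquad |dA^t\mathbf 1-D|\le\eta\quad(t<L),\qquad |d|\le4LH_1\rho. \tag{10}$$

**Step 3: The two environments.** Let $c_0=\min\{1-\lambda,\kappa\}/9$ if $\kappa>0$, and $c_0=\min\{1-\lambda,\lambda\}/9$ otherwise. Set
$$g=\frac{c_0}{L^2},\qquad h=\frac g{4LH_1},\qquad q=\frac{g^2}{6L},\qquad \rho^\pm=\rho\pm hd,\qquad Z^\pm=q\rho^\pm\mathbf 1 .$$
Then $|\rho^\pm-\rho|\le g\rho$ and $Z^\pm\le g^2$. The vectors $\rho^\pm(I-A)$ are positive. In Case 1, detailed balance makes their entries $\rho^\pm(v)(1-(A\mathbf 1)(v))$. In Case 2, their entries are at least $1-g-\lambda(1+g)>0$.

Add a hub $o$, so that $\Theta=\{o\}\cup V$. Give arm 1 the transition matrix
$$P^\pm=\begin{pmatrix}1-q\rho^\pm(I-A)\mathbf 1&\ q\rho^\pm(I-A)\\ (I-A)\mathbf 1&A\end{pmatrix}.$$
It is stochastic, irreducible and aperiodic, with stationary distribution $\pi^\pm=(1,q\rho^\pm)/(1+Z^\pm)$.

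The reward of arm 1 is Bernoulli with mean $1/2$ at the hub and mean $1/2+1/(4L)$ elsewhere. Its stationary mean is
$$\mu^\pm=\frac12+\frac1{4L}\cdot\frac{Z^\pm}{1+Z^\pm}.$$
Every other arm pays $(\mu^++\mu^-)/2$ deterministically. The initial distribution and all rows of $P_0,P_2,\dots,P_m$ are uniform.

By (10), $Z^+-Z^-=2qhD$. Hence
$$\Delta=\frac{\mu^+-\mu^-}2\ge\frac{qhD}{8L}=\frac{c_0^3\,D}{192H_1L^9}.$$

**Step 4: Membership in the class.** All stationary probabilities are at least $q\lambda^2/4$, which is a constant multiple of $L^{-5}$. They exceed $C^{-2}$ if $H$ is large enough. The matrices of arms $2,\dots,m$ vanish on mean-zero functions, so it remains to check arm 1.

In the orthonormal coordinates $\sqrt{\pi^\pm(\theta)}f(\theta)$, its matrix is
$$\begin{pmatrix}P^\pm(o,o)&y^\top\\ y'&\hat A\end{pmatrix},\qquad \hat A(v,v')=\sqrt{\frac{\rho^\pm(v)}{\rho^\pm(v')}}\,A(v,v').$$
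The entries of $y$ and $y'$ lie in $[0,\sqrt{q\rho^\pm(v)}]$, so both vectors have norm at most $g$. In Case 1, $\hat A$ is symmetric with norm at most $\vartheta\lambda$. In Case 2, $|\hat A-A|\le2gA$ entrywise, so $\|\hat A-A\|\le2g$.

Deleting the upper left entry is a rank-one change. It leaves a matrix of norm at most $\vartheta\lambda+3g\le\lambda$. Thus the second singular value of $P^\pm$, which is its norm on $L^2_0(\pi^\pm)$, is at most $\lambda$. In particular, the reversible matrix $P^\pm\tilde P^\pm$ has $1$ as a simple eigenvalue and is irreducible.

In Case 1, $P^\pm$ is reversible, so (1) follows. In Case 2, a mean-zero unit vector $(f_o,f_V)$ in these coordinates has $|f_o|\le g$. Its quadratic form differs from $\langle Af_V,f_V\rangle\in\vartheta E$ by at most
$$2g+3g^2\le3g\le(1-\vartheta)\kappa .$$
The set $E$ is convex and contains the disk of radius $\kappa$ about zero, so (1) follows again.

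**Step 5: Information in one epoch.** Every epoch starts from the uniform distribution, independently of the past. Give the policy a full vector of $L$ rewards whenever it plays arm 1. It can simulate any permitted feedback from this vector.

Let $R$ be the return time to the hub. For $t\ge1$,
$$\Pr\nolimits_\pm(R>t)=q\rho^\pm(A^{t-1}-A^t)\mathbf 1 .$$
By (10), these probabilities differ by at most $4qh\eta$ for $1\le t<L$. The two laws of $\min\{R,L\}$ therefore have total variation distance at most $4Lqh\eta$.

The set of times below $L$ at which the state is $o$ is determined by the first hitting time of $o$ and $L$ independent truncated return times. The first hitting time has the same law in both environments, since it depends only on $A$. So the two laws of this set have distance at most $4L^2qh\eta\le\eta/3$.

Given this set, the reward vector has the same law in both environments. Its density relative to the uniform distribution on $\{0,1\}^L$ lies between $(1-\frac1{2L})^L\ge\frac12$ and $(1+\frac1{2L})^L\le2$. The unconditional densities thus satisfy
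$$f^\pm\ge\tfrac12,\qquad |f^+-f^-|\le\tfrac32\cdot\tfrac\eta3=\tfrac\eta2 .$$
It follows that $\mathrm{KL}(f^-\|f^+)\le\chi^2(f^-\|f^+)\le\eta^2$.

The other arms give no information. By the chain rule, the divergence between the histories is at most $\eta^2\mathbb E_-[T_1(n)]$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) gives, for every event $S$ of the history,
$$\Pr\nolimits_-(S)+\Pr\nolimits_+(S^c)\ge\tfrac12\exp\big(-\eta^2\mathbb E_-[T_1(n)]\big). \tag{11}$$
Take $S=\{T_1(n)>n/2\}$. The sum of gaps is at least $n\Delta/2$ on $S$ in $M^-$ and on $S^c$ in $M^+$. This proves (4). ∎

### B.3 Proof of Theorem 3

We use the following theorem of Siciak (1981); see also Saff and Totik (1997, Appendix B) and Bloom (2009, equations (1.14)–(1.15)). Let $Q$ be a continuous real function on a nonpolar compact set $S\subset\mathbb C$. At every point $z$, the supremum of $u(z)$ over subharmonic $u\le\log^+|\cdot|+O(1)$ with $u\le Q$ on $S$ equals
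$$\sup_{N\ge1}\frac1N\log\Phi_N(z),\qquad \Phi_N(z)=\sup\{|p(z)|:\deg p\le N,\ |p|\le e^{NQ}\text{ on }S\}.$$

Take $S=E\cup\{|z|=1\}$, with $Q=0$ on $E$ and $Q=a$ on the circle. Multiplying polynomials shows that $\Phi_{N+N'}\ge\Phi_N\Phi_{N'}$. By Fekete's lemma, $N^{-1}\log\Phi_N(1)\to b(a)$. Moreover,
$$\frac1{\Phi_N(1)}\le D(N+1,e^{-aN})\le\frac{N+2}{\Phi_N(1)}. \tag{12}$$
For the left inequality, divide a minimizer of (2) by its objective value. For the right inequality, normalize an extremal polynomial for $\Phi_N(1)$ to have value one at $1$, and take the real parts of its coefficients. Neither supremum norm increases, since both sets are symmetric under conjugation. Each coefficient is bounded by the supremum on the circle.

Changing $\eta$ by a factor $e^{o(L)}$ changes $D$ by at most such a factor. With $a=1/(2\ell)$, (12) therefore gives $D(L,n^{-1/2})=n^{-\ell b(a)+o(1)}$. Apply Theorem 1 and (5). ∎

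### B.4 Proof of Theorem 4

The definition gives $b(a)\le a$ and shows that $b$ is nondecreasing. Subtracting constants from admissible functions shows that $b$ is $1$-Lipschitz. Scaling them gives $b(ta)\ge tb(a)$ for $0<t\le1$.

Let $u_E$ be the Green function of $E$. It vanishes on $E$ and equals $\log|w|$ at $z=\frac12((\lambda+\kappa)w+(\lambda-\kappa)/w)$ for $|w|\ge1$. By the maximum principle, every admissible function is at most $u_E$. Hence
$$b(a)\le u_E(1)=\log\frac{1+\sqrt{1-\lambda^2+\kappa^2}}{\lambda+\kappa}. \tag{13}$$

**Part 1.** Here $u_E=\log^+(|z|/\lambda)$. Its multiple by $\min\{1,a/\log(1/\lambda)\}$ is admissible and attains the smaller of the two upper bounds.

**Part 2.** The level curves of $u_E$ are ellipses with minor semi-axis $\lambda\sinh u_E$. Its maximum on the unit circle is thus $a_+$. For $a\ge a_+$ it is admissible, and (13) gives $b(a)=\operatorname{arcosh}(1/\lambda)$.

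We next show that $b(a_\xi)=b_\xi<a_\xi$ for every $\xi\in(0,1)$.

*Step 1: Coordinates.* The map $s(z)=(1-z^2)/(1+z^2)$ sends $E$ onto $[\sigma,1]$ and the unit circle onto the extended imaginary axis. It sends $1$ to $0$ and $\infty$ to $-1$. Let
$$\Lambda=\big\{\mathrm iy:\ y\in\mathbb R,\ |y|\ge\sqrt{1-\xi^2}/\xi\big\},\qquad J(s)=\sqrt{1-\xi^2+\xi^2s^2},\qquad v(s)=s/J(s),$$
using the principal square root. Then $v$ maps $\mathbb C\setminus\Lambda$ conformally onto the plane with the real rays $|v|\ge1/\xi$ removed. To see this, write $s=\xi^{-1}\sqrt{1-\xi^2}\sinh\zeta$ with $|\operatorname{Im}\zeta|<\pi/2$, so that $v=\xi^{-1}\tanh\zeta$.

This map preserves the upper half-plane, fixes $0$ and $\pm1$, and sends $\sigma$ to $\nu$. It sends the imaginary segment between the two parts of $\Lambda$ onto the imaginary axis. The two sides of an interior point of $\Lambda$ go to opposite real points $\pm v$, and $|v'(s)|$ is the same on both sides.

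*Step 2: The candidate.* Take the branch of $F$ in the upper half-plane that is positive on $(1,1/\xi)$. Its boundary phases are as follows.

| Interval | $(-\infty,-1/\xi)$ | $(-1/\xi,-1)$ | $(-1,\nu)$ | $(\nu,1)$ | $(1,1/\xi)$ | $(1/\xi,\infty)$ |
|---|---|---|---|---|---|---|
| Phase of $F$ | $1\cdot(-\mathrm i)$ | $1$ | $-1$ | $-\mathrm i$ | $1$ | $\mathrm i$ |

Put $u(v)=\operatorname{Re}\int_1^vF$ in the upper half-plane, and extend it by $u(\bar v)=u(v)$. In the upper half-plane, its vertical derivative is $-\operatorname{Im}F$. By reflection, $u$ is harmonic across the intervals where $F$ is real. It is constant on each interval where $F$ is imaginary.

Thus $u=0$ on $[\nu,1]$, $u(0)=b_\xi$, and $u=a_\xi$ on the right ray. Since $F=O(|v|^{-3})$, $u$ has a single limit at infinity, so it also equals $a_\xi$ on the left ray. The residue of $F$ at $-1$ is $-1/2$.

Consequently, $U(z)=u(v(s(z)))$ extends continuously to $\mathbb C$. It vanishes on $E$ and equals $a_\xi$ on the two arcs $\mathcal A=s^{-1}(\Lambda\cup\{\infty\})$. It is harmonic elsewhere. Since $|v(s(z))+1|$ has order $|z|^{-2}$ at infinity, $U(z)=\log|z|+O(1)$ there.

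*Step 3: Subharmonicity.* Across each slit, it suffices that the two normal derivatives pointing away from the slit have nonnegative sum. On $(\nu,1)$, both equal $|F|$.

On $\Lambda$, their sum in the $s$-plane is $|v'(s)|\,(|F(-v)|-|F(v)|)$, where $v>1/\xi$. This is positive because $\nu<1$ implies
$$\frac{|F(-v)|^2}{|F(v)|^2}=\frac{(v+1)(v-\nu)}{(v-1)(v+\nu)}>1 .$$
Holomorphic changes of variable preserve subharmonicity. The finitely many remaining points are removable by continuity. So $U$ is subharmonic on $\mathbb C$.

*Step 4: The constraint on the circle.* For $y>0$, adding the arguments of the factors of $F$ gives
$$\arg F(\mathrm iy)=-\pi+\tfrac12\big(\arctan(y/\nu)-\arctan y\big)\in(-\pi,-\pi/2).$$
Hence $u(\mathrm iy)$ increases strictly from $b_\xi$ to $a_\xi$. It follows that $U\le a_\xi$ on the whole unit circle and that $b_\xi<a_\xi$. In particular, $U$ is admissible for $a=a_\xi$.

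*Step 5: Maximality.* Let $U'$ be admissible for $a=a_\xi$. Then $U'-U$ is subharmonic off $E\cup\mathcal A$, nonpositive on that set, and bounded above at infinity. The maximum principle gives $U'\le U$. Therefore $b(a_\xi)=U(1)=b_\xi$.

*Step 6: The range of $a_\xi$.* We have
$$v'(s)=\frac{1-\xi^2}{J(s)^3},\qquad 1-\xi^2v(s)^2=\frac{1-\xi^2}{J(s)^2},\qquad v(s)^2-v(t)^2=\frac{(1-\xi^2)(s^2-t^2)}{J(s)^2J(t)^2}.$$
Use the last identity with $t=\sigma$ and $t=1$. For $s\in(0,\sigma)\cup(1,\infty)$, this gives
$$|F(v)|\,dv=J(\sigma)\sqrt{\frac{(1+\nu)(v+\nu)}{2(1+v)}}\ \cdot\ \frac{ds}{\sqrt{(s^2-1)(s^2-\sigma^2)}}.$$
The first factor is at most one and is continuous in $\xi\in[0,1]$. The second has integral $K(\sigma)$ over each of the two intervals. By dominated convergence, $a_\xi$ and $b_\xi$ extend continuously to $[0,1]$.

At $\xi=1$, the first factor is $\sigma$, so $a_1=b_1=a_-$. At $\xi=0$, the substitution $s=(1+y^2)/(1-y^2)$ gives
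$$a_0=\int_0^1\frac{dy}{\sqrt{y^2+\lambda^2}}=a_+ .$$

Continuity of $b$ now gives $b(a_-)=a_-$, and scaling gives $b(a)=a$ for $a\le a_-$. By (13), $a_-\le\operatorname{arcosh}(1/\lambda)<a_+$. The intermediate value theorem supplies a suitable $\xi$ for each $a\in(a_-,a_+)$. We have also shown $b(a)<a$ in both regimes above $a_-$. Finally,
$$a_->\int_0^1\frac{\sigma\,dy}{1-\sigma^2y^2}=\operatorname{artanh}\sigma=\log(1/\lambda).$$

**Part 3.** Formula (13) gives $u_E(1)>\log(1/\lambda)$ when $\kappa<\lambda$. If $a>\log(1/\lambda)$, then $(1-t)\log^+(|z|/\lambda)+tu_E(z)$ is admissible for small $t>0$. This proves the strict inequality.

For the limit, fix $a$. Part 2 provides continuous admissible functions $U$ for $\kappa=0$ that vanish on $[-\lambda,\lambda]$ and have $U(1)$ arbitrarily close to the reversible value of $b(a)$. For $a\le a_-$, these are the functions constructed above, scaled by $a/a_\xi$, with $\xi\to1$. Each $U-\max_EU$ is admissible for the ellipse $E$, and $\max_EU\to0$ as $\kappa\to0$. Conversely, enlarging $E$ can only decrease $b$. ∎

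### B.5 Proof of Corollary 1

The claim for $\kappa=\lambda$ follows from $\log(1/\lambda)\sim1-\lambda$. Let $\kappa=0$. As $\lambda\to1$, we have $\sigma\sim1-\lambda$ and $a_-\sim\pi\sigma/2$, while $1/(2\ell)\sim\sigma/(2x)$. If $x\ge1/\pi$, Theorem 4 and the Lipschitz property give $\ell b(1/(2\ell))\to1/2$.

For $x<1/\pi$, choose $\phi\in(0,\pi/2)$ and $\nu\in(0,1)$ with
$$\sin^2\phi=\frac{2\nu}{1+\nu}=\pi x .$$
For small $\sigma$, this value of $\nu$ corresponds to $1-\xi^2=\sigma^2(1-\nu^2)/(\nu^2(1-\sigma^2))$. Then $\xi\to1$ and $c_\xi\sim\sigma(1+\nu)\sqrt{1-\nu}/(\sqrt2\,\nu)$. Since $\int_1^{1/\xi}((1-\xi v)(v-1))^{-1/2}dv=\pi/\sqrt\xi$,
$$a_\xi\sim\frac{\pi c_\xi}{2\sqrt{2(1-\nu)}}\sim\frac\sigma{2x}.$$
For $b_\xi$, pass to the limit in (6) and substitute $r=\sqrt{(\nu-v)/(1+v)}$:
$$\frac{b_\xi}{c_\xi}\to\int_0^\nu\frac{dv}{(1+v)^{3/2}(1-v)\sqrt{\nu-v}}=\int_0^{\sqrt\nu}\Big(\frac1{1+\nu}+\frac1{1-\nu+2r^2}\Big)dr=\frac{\sqrt\nu}{1+\nu}+\frac\phi{\sqrt{2(1-\nu)}}.$$
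Thus $b_\xi/\sigma\to\cot\phi+\phi/\sin^2\phi$. By the Lipschitz property, $b(1/(2\ell))=b_\xi+o(\sigma)$. Therefore
$$\ell\,b(1/(2\ell))\to\frac{\sin\phi\cos\phi+\phi}\pi=\frac2\pi\int_0^{\sqrt{\pi x}}\sqrt{1-r^2}\,dr. \qquad∎$$

### B.6 Proof of Corollary 2

Take $\eta=n^{-1/2}$. For the upper bound, cycle through the arms, record (3), and recommend the arm with the largest average. The concentration bound in Appendix B.1 gives
$$\mathbb E[\Delta_{\hat\jmath}]\le2\varepsilon+2w_{\lfloor n/m\rfloor}+2m/n^2\le n^{o(1)}D(L,\eta).$$

For the lower bound, use $M^\pm$ with $P_0=I$. Each epoch of arm 1 is either the first epoch or follows an epoch of another arm. Its starting state is therefore uniform and independent of the past, so (11) still holds. With $S=\{\hat\jmath=1\}$, one of the two environments has $\mathbb E[\Delta_{\hat\jmath}]\ge\Delta/(4e)$. The estimate of $D$ in Appendix B.3 completes the proof. ∎

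## References

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002.

T. Bloom. Weighted polynomials and weighted pluripotential theory. *Transactions of the American Mathematical Society*, 361, 2009. arXiv:math/0610330.

M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM Journal on Matrix Analysis and Applications*, 38, 2017.

L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 2019.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

T. A. Driscoll, K.-C. Toh, and L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 40, 1998.

T. Fiez, S. Sekar, and L. J. Ratliff. Multi-armed bandits for correlated Markovian environments with smoothed reward feedback. arXiv:1803.04008, 2018.

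C. Fox and A. Parker. Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. *Bernoulli*, 23, 2017.

G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik*, 3, 1961.

T. Hira, V. Boone, U. Ayesta, and I. M. Verloop. Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448, 2026.

Y. Hu and S. Wager. Switchback experiments under geometric mixing. arXiv:2209.00197, 2022.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

E. Mazumdar, R. Dong, V. Rúbies Royo, C. Tomlin, and S. S. Sastry. A multi-armed bandit approach for online expert selection in Markov decision processes. arXiv:1707.05714, 2017.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *Conference on Learning Theory*, 2017.

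Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

J. Siciak. Extremal plurisubharmonic functions in $\mathbb C^N$. *Annales Polonici Mathematici*, 39, 1981.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.
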